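\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\X}{\mathcal X}
\newcommand{\dX}{d_{\X}}
\newcommand{\hth}{\hat\theta}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Total Variation Denoising Beyond the Real Line:\\ Pointwise Minmax Formulas and Bounds in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chatterjee showed that the fitted values of univariate total variation denoising (TVD) are a minmax of corrected local averages, and deduced a pointwise bias--variance bound. This theorem and its recent extensions rely on the order of the real line. We extend it to observations in any Hilbert space, where TVD is the group fused lasso. Every linear functional of a fitted value satisfies an exact minmax/maxmin identity with implicit correction terms, and we prove that no finite explicit formula exists, even in the plane. Our main result is an explicit substitute: up to a universal constant, the distance from a fitted value to any point is at most a minmax of corrected distances from local averages to that point. We then obtain a pointwise oracle inequality, simultaneous in the location and the tuning parameter $\lambda$, in which the effective dimension $d$ of the noise enters only through an unavoidable additive term $\sigma^2d/\lambda$. The previous elementwise bound for the group fused lasso was limited to piecewise constant signals and had $\lambda^{-1/2}$ in place of $\lambda^{-1}$. Finally, we prove a pointwise bound without logarithmic factors for observations in any Hadamard space, assuming only finite variances.
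\end{abstract}

\noindent\textbf{Keywords:} total variation denoising, group fused lasso, minmax formula, pointwise bounds, Fr\'echet regression.

\section{Introduction}

\subsection{Local adaptivity with vector valued responses}

Total variation denoising \cite{ROF,MvdG} is a standard way to estimate a signal whose regularity changes along its domain. Often the response at each design point is a vector or a curve, whose coordinates tend to change at the same places. Given $y_1,\dots,y_n$ in a separable real Hilbert space $\HH$ and $\lambda>0$, the TVD estimator is then
\begin{equation}\label{eq:tvd}
\hth=\operatorname*{arg\,min}_{\theta\in\HH^n}\ \frac12\sum_{k=1}^n\|y_k-\theta_k\|^2+\lambda\sum_{k=1}^{n-1}\|\theta_{k+1}-\theta_k\|.
\end{equation}
In finite dimensions it is called the group fused lasso \cite{BV}.

For $\HH=\R$, Chatterjee \cite[Theorem 1.1]{C} proved that
\begin{equation}\label{eq:scalar}
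\max_J\min_I\Big[\bar y_I+C_{I,J}\frac{2\lambda}{|I|}\Big]=\hth_i=\min_J\max_I\Big[\bar y_I-C_{I,J}\frac{2\lambda}{|I|}\Big].
\end{equation}
Here and below, $J$ ranges over the intervals of $[n]$ containing $i$, and $I$ over the subintervals of $J$ containing $i$. The coefficients $C_{I,J}$ are recalled in Definition~\ref{def:C}. The formula has since been extended to the quantile loss \cite{GC}, and to all graphs and separable convex losses \cite{CG}. It has also led to a limit theory \cite{GGC}.

These formulas come from comparing a real valued fit with its level sets. For vectors there are no such sets, and the directions of the fitted jumps make the problem nonlocal \cite{FPAC}. The one elementwise error bound we know for \eqref{eq:tvd}, due to Zhang \cite{Z}, loses a power of $\lambda$ relative to the scalar case. In this article we develop a pointwise theory that has no such loss.

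\subsection{Main result for total variation denoising}

Write $(s,t]=\{s+1,\dots,t\}$, and let $z_k=\sum_{j\le k}(\hth_j-y_j)$ be the cumulative residual.

\begin{theorem}[Pointwise minmax formula and inequality]\label{thm:main}
Fix $y\in\HH^n$, $\lambda>0$ and $i\in[n]$.

\smallskip\noindent
(a) Let $v$ be a unit vector, $Q$ the projection onto $v^\perp$, and $\lambda_k=(\lambda^2-\|Qz_k\|^2)^{1/2}$. Then, writing $I=(s,t]$,
\begin{align*}
\ip v{\hth_i}&=\min_J\max_I\Big[\ip v{\bar y_I}-\frac{\alpha_{I,J}\lambda_s+\beta_{I,J}\lambda_t}{|I|}\Big]\\
&=\max_J\min_I\Big[\ip v{\bar y_I}+\frac{\alpha_{I,J}\lambda_s+\beta_{I,J}\lambda_t}{|I|}\Big].
\end{align*}
Moreover $\lambda^2-\omega^2\le\lambda_k^2\le\lambda^2$, where $\omega=\max_{0\le s<t\le n}\|Q\sum_{s<j\le t}(y_j-\bar y_{[n]})\|$.

\smallskip\noindent
(b) For every $c\in\HH$,
\begin{equation}\label{eq:main}
\|\hth_i-c\|\le200\,\min_J\max_I\Big[\|\bar y_I-c\|-C_{I,J}\frac{\lambda}{4|I|}\Big].
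\end{equation}
\end{theorem}

\begin{definition}\label{def:C}
For $I=(s,t]\subseteq J=(a,b]$ put
\[
\alpha_{I,J}=\begin{cases}1,&s>a,\\-1,&s=a>0,\\0,&s=0,\end{cases}\qquad
\beta_{I,J}=\begin{cases}1,&t<b,\\-1,&t=b<n,\\0,&t=n,\end{cases}\qquad
C_{I,J}=\frac{\alpha_{I,J}+\beta_{I,J}}2.
\]
We call $I$ \emph{anchored} if $s=a>0$ or $t=b<n$.
\end{definition}

These are the coefficients of \cite{C}, written as a signed boundary count as in \cite{CG}.

\subsection{Connection with the scalar formula}

If $\HH=\R$, or more generally if the data lie on a line parallel to $v$, then $\omega=0$ and part (a) is exactly \eqref{eq:scalar}. Its proof adapts the argument of \cite{C}. In general, however, the widths $\lambda_k$ depend on the fit and may vanish, so part (a) alone gives no error bound. The substance of the theorem is part (b), which is explicit, local and free of the dimension.

Part (b) is an inequality, and its correction term is smaller than that of \eqref{eq:scalar}. Both changes are forced.

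\begin{proposition}\label{prop:no}
Let $\HH=\R^2$.

\smallskip\noindent
(a) For $\lambda=1$ and $y=((-3,0),(0,0),(0,4))$, the second coordinate of $\hth_1$ has degree three over $\mathbb Q$. Hence no formula built from the data, $\lambda$ and rational constants by finitely many arithmetic operations, square roots, maxima and minima represents the fit.

\smallskip\noindent
(b) If $\lambda/4$ is replaced by $2\lambda$ in \eqref{eq:main}, no finite constant can replace $200$.
\end{proposition}

By contrast, on the real line \eqref{eq:scalar} gives the inequality with $2\lambda$ and constant one.

\subsection{Role of the minmax inequality}

Suppose that $y_k=\theta^*_k+\epsilon_k$, and take $c=\theta_i^*$ in \eqref{eq:main}. The triangle inequality gives
\begin{equation}\label{eq:bv}
\|\hth_i-\theta_i^*\|\le200\min_J\Big\{\underbrace{\max_I\|\bar\theta^*_I-\theta_i^*\|}_{\Bias(i,J)}+\max_I\Big[\|\bar\epsilon_I\|-C_{I,J}\frac\lambda{4|I|}\Big]\Big\}.
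\end{equation}
Thus the deterministic bias--variance tradeoff of \cite{C} holds in every Hilbert space, for every signal and every noise sequence.

For independent noise one can do better. With $N(0,\sigma^2I_d)$ errors, \eqref{eq:bv} charges about $\sigma\sqrt{d/D}$ at distance $D$ from a jump of the signal. We show that the factor $\sqrt d$ can be removed: the additional error near a jump obeys the same bound as in one dimension.

Our contributions are the following.
\begin{enumerate}
\item \textbf{Minmax theory in Hilbert spaces.} Theorem~\ref{thm:main} extends \eqref{eq:scalar}, and Proposition~\ref{prop:no} marks the limits of any such extension.
\item \textbf{Pointwise bounds with additive dependence on the dimension.} Theorem~\ref{thm:risk} shows that the simultaneous error bound for TVD in \cite{C} persists after adding one term, $\sigma^2d/\lambda$. This term is necessary.
\item \textbf{Responses in metric spaces.} Theorem~\ref{thm:had} gives pointwise bounds in every separable Hadamard space, with no assumption on dimension or entropy and no lower bound on curvature.
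\end{enumerate}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $\bar x_I=|I|^{-1}\sum_{k\in I}x_k$. The sum of the distances between consecutive terms of $x$ within $I$ is $\TV_I(x)$. For $0\le k\le n$ let $S_k=\sum_{j\le k}y_j$ and $T_k=\sum_{j\le k}\hth_j$, so that $z_k=T_k-S_k$. For $0<k<n$ let
\[
\Delta_k=\hth_{k+1}-\hth_k=T_{k+1}-2T_k+T_{k-1}.
\]
The letter $C$ denotes a universal constant, and $C_p$ a constant depending only on $p$.

\subsection{Outline}

Section~\ref{sec:sketch} describes the ideas behind Theorem~\ref{thm:main}. Section~\ref{sec:risk} states the simultaneous error bound. Sections~\ref{sec:local} and~\ref{sec:global} treat local and global rates, and Section~\ref{sec:disc} discusses related work. The longer proofs are in the appendices.

\section{The minmax inequality for TVD}\label{sec:sketch}

We outline the argument here and give the details in Appendices~\ref{app:main} and~\ref{app:risk}.

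\begin{enumerate}
\item \textbf{Optimality conditions.} Summing the subgradient equations shows that $\hth$ solves \eqref{eq:tvd} if and only if
\begin{equation}\label{eq:kkt}
z_0=z_n=0,\qquad\|z_k\|\le\lambda,\qquad z_k=\lambda\Delta_k/\|\Delta_k\|\ \text{ whenever }\Delta_k\ne0.
\end{equation}
So $T$ is a string in the tube of radius $\lambda$ around $S$. It bends only where it touches the tube, and there its second difference is an outward normal.

\item \textbf{Convexity in place of order.} The distance from $T$ to a straight line inside the tube is a convex function of $k$. If the line stays well inside, the second difference of this scalar function is at least $\|\Delta_k\|/2$. One convex function therefore controls the jumps of the fit in all directions at once. This bounds $\hth_i$ when $i$ is far from the ends of $J$.

\item \textbf{The ends of $J$.} Let $i$ be near an end of $J$. If $T_i$ is close to the wall of the tube, convexity bounds the slope of the distance at $i$, and the previous step still applies. Otherwise a long line starting at $T_i$ fits inside the tube, and we compare $T$ with that line.

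\item \textbf{Only one direction matters.} To first order, the last step involves the local averages only through their component along the residual at $i$. We show that the residual cannot align with a local noise average unless one of at most $n^3$ explicit CUSUM vectors does. This is what removes the factor $\sqrt d$.
\end{enumerate}

\section{Pointwise Estimation Error Bound}\label{sec:risk}

Let $y_k=\theta_k^*+\epsilon_k$ with independent errors satisfying
\begin{equation}\label{eq:sg}
\E e^{\ip v{\epsilon_k}}\le e^{\ip{\Sigma v}v/2}\qquad\text{for all }v\in\HH,
\end{equation}
where $\Sigma\ne0$ is a positive semidefinite trace class operator. Put $\sigma^2=\|\Sigma\|_{\rm op}$ and $d=\operatorname{tr}(\Sigma)/\sigma^2$. For isotropic noise $d$ is the dimension, and for $\HH=\R$ condition \eqref{eq:sg} is the assumption of \cite{C}.

Let $D(i,J)$ be the smallest length of an anchored $I$ with $i\in I\subseteq J$, and let $D(i,[n])=\infty$. This is the distance from $i$ to $[n]\setminus J$.

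\begin{theorem}[Simultaneous bias--variance bound]\label{thm:risk}
Assume \eqref{eq:sg}, let $\delta\in(0,1)$ and put $L=\log(2n/\delta)$. With probability at least $1-\delta$, for all $i\in[n]$ and all $\lambda>0$,
\[
\|\hth_i-\theta_i^*\|\le C\min_J\Big[\Bias(i,J)+\sigma\sqrt{\frac L{D(i,J)}}+\frac{\sigma^2(d+L)}\lambda+\frac\lambda{|J|}\Big].
\]
\end{theorem}

\begin{itemize}
\item For $\HH=\R$ this is the degree zero case of \cite[Theorem 5.1]{C}, up to constants and with the two signed biases replaced by their larger absolute value.
\item Nothing is assumed about the signal, or about the sizes and directions of its jumps. The boundary points $i=1,n$ are included.
\item The dimension appears in one term only. The next proposition shows that this term cannot be reduced, whatever the signal.
\end{itemize}

\begin{proposition}\label{prop:lower}
Let the errors be independent $N(0,\Sigma)$ and let $\lambda\ge\sigma\sqrt d$. For every $\theta^*$, each interval of length $m=\lceil27\lambda^2/(\sigma^2d)\rceil$ contains an $i$ with $\E\|\hth_i-\theta_i^*\|\ge\sigma^2d/(28\lambda)$.
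\end{proposition}

\begin{proof}
Let $I=(s,t]$ be the interval and $G=\sum_I\epsilon_k$. Since $\E\|G\|^4\le3(\E\|G\|^2)^2$, H\"older's inequality gives $\E\|G\|\ge\sigma\sqrt{dm/3}\ge3\lambda$. Now $\sum_I(\hth_k-\theta_k^*)=G+z_t-z_s$, so $\sum_I\E\|\hth_k-\theta_k^*\|\ge\lambda$. Finally, $m\le28\lambda^2/(\sigma^2d)$.
\end{proof}

\section{Local Rates}\label{sec:local}

At a single location, and with windows centred there, we can dispense with logarithms, with sub-Gaussian tails and with the linear structure.

Let $(\X,\dX)$ be a separable Hadamard (complete CAT(0)) space. Examples are Hilbert spaces, positive definite matrices with the affine invariant metric, and spaces of phylogenetic trees. Define $\hth$ by \eqref{eq:tvd} with distances in place of norms of differences, as in \cite{LM}. Let the $y_k$ be independent, with Fr\'echet means $\theta_k^*=\operatorname{arg\,min}_x\E\dX^2(y_k,x)$.

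Fix $i$, let $N_h=\{k\in[n]:|k-i|<h\}$, and define
\[
B(i,h)=\min\Big\{\TV_{N_h}(\theta^*),\ \max_{k\in N_h}b_k\Big\},\qquad b_k^2=\E\dX^2(y_k,\theta_i^*)-\E\dX^2(y_k,\theta_k^*).
\]
In a Hilbert space $b_k=\|\theta_k^*-\theta_i^*\|$.

\begin{theorem}[Local bound in Hadamard spaces]\label{thm:had}
Suppose that $\E\dX^p(y_k,\theta_k^*)\le\nu^p$ for all $k$ and some $p\ge2$. For each $i\in[n]$, $\lambda>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\dX(\hth_i,\theta_i^*)\le C_p\Big(\min_{1\le h\le n}\Big[B(i,h)+\frac\lambda h\Big]+\frac{\nu^2\delta^{-2/p}}\lambda\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:local}
Suppose also that $B(i,h)\le A(h/n)^\gamma$ for all $h\le h_0$, where $A>0$, $\gamma\in(0,1]$ and $h_0\in[n]$. Then, with probability at least $1-\delta$,
\[
\dX(\hth_i,\theta_i^*)\le C_p\Big(\frac{\nu^2\delta^{-2/p}}\lambda+A^{1/(1+\gamma)}\Big(\frac\lambda n\Big)^{\gamma/(1+\gamma)}+\frac\lambda{h_0}\Big).
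\]
\end{corollary}

\begin{proof}
Let $h_*=(\lambda n^\gamma/A)^{1/(1+\gamma)}$. If $h_*\ge1$, take $h=\min(h_0,\lfloor h_*\rfloor)$. Otherwise take $h=1$ and use $B(i,1)=0$.
\end{proof}

Let $\theta_k^*=f^*(k/n)$. The hypothesis holds with $\gamma=1$ in every Hadamard space if $f^*$ is Lipschitz near $i/n$. In a Hilbert space it holds if $f^*$ is $\gamma$-H\"older there. When $h_0\asymp n$, the choice $\lambda\asymp n^{\gamma/(2\gamma+1)}$ gives the rate $n^{-\gamma/(2\gamma+1)}$, which is the optimal pointwise rate already on the real line.

\section{Global Rates}\label{sec:global}

Summing the bound of Theorem~\ref{thm:risk} shows the effect of its additive form.

\begin{corollary}[Fast rate]\label{cor:fast}
Assume \eqref{eq:sg}. Suppose that $\theta^*$ is constant on each of $k$ intervals that partition $[n]$ and have length at least $c_1n/k$. Take $\lambda=\sigma\sqrt{(d+L)n/k}$. With probability at least $1-\delta$,
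\[
\frac1n\sum_{i=1}^n\|\hth_i-\theta_i^*\|^2\le\frac C{c_1^2}\,\frac{\sigma^2k}n\Big(d+L\log\frac{en}k\Big).
\]
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:risk} let $J$ be the piece containing $i$. The bias vanishes, and the square of each of the last two terms is at most $\sigma^2(d+L)k/(c_1^2n)$. On each piece, $\sum_{i\in J}1/D(i,J)\le2\log(e|J|)$. Sum over the pieces and use the concavity of the logarithm.
\end{proof}

Under $N(0,\Sigma)$ noise, the oracle that knows the partition and averages on each piece has risk $\sigma^2kd/n$. So TVD is within a constant factor of this oracle once $d\ge L\log(en/k)$.

\section{Discussion}\label{sec:disc}

\subsection{Relation to previous work}

\begin{itemize}
\item \emph{Elementwise bounds.} For real piecewise constant signals these go back to \cite{Z,ZC}, and \cite{C} extended them to all real signals. Zhang \cite[Theorem 4.1]{Z} also treats the group fused lasso with a piecewise constant signal. As he points out, that bound has a term of order $\lambda^{-1/2}$ where the scalar bound has $\lambda^{-1}$. At $\lambda\asymp\sqrt n$ this is $n^{-1/4}$ against $n^{-1/2}$. Theorem~\ref{thm:risk} closes this gap and covers all signals.
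\item \emph{Structure of the fit.} The formulas of \cite{C,GC,CG} concern real valued fits. For vector data, \cite{GL} bounds the local variation of the fit by that of the data, an estimate that does not capture the averaging of noise.
\item \emph{Metric spaces.} Lin and M\"uller \cite{LM} bound the global error in Hadamard spaces under sub-Gaussian and entropy conditions. We know of no earlier pointwise bound for their estimator. For real piecewise constant signals, the pointwise rate without logarithms was obtained in \cite{GGC} under slightly more than two moments.
\item \emph{Borrowed ideas.} Proposition~\ref{prop:no}(a) follows the approach of Bajaj \cite{B} to the geometric median. Bounding a constraint force by means of an interior point is familiar from reflection problems \cite{T}. The proof of Theorem~\ref{thm:had} uses a proximal version of Zinkevich's dynamic regret bound \cite{Zi}, the principle that regret bounds yield tail bounds \cite{RS}, and a geodesic contraction as in \cite{LM}.
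\end{itemize}

\subsection{Further aspects and open directions}

We have treated TVD on a chain, and not the higher degree estimators of \cite{C} or vector valued TVD on general graphs. The constants in \eqref{eq:main} are not optimized, and the largest admissible multiple of $\lambda$ in the correction term is unknown. We also make no claim that the asymmetric windows of Theorem~\ref{thm:risk} can be used in Hadamard spaces.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{The identity}

We use the plateaus and valleys of \cite{C}. Put $x_k=\ip v{\hth_k}$ and $\zeta_k=\ip v{z_k}$. By \eqref{eq:kkt}, $\zeta_0=\zeta_n=0$ and $|\zeta_k|\le\lambda_k$, and $\zeta_k=\lambda_k\operatorname{sign}(x_{k+1}-x_k)$ whenever $x_{k+1}\ne x_k$. Also
\[
\bar x_I=\ip v{\bar y_I}+(\zeta_t-\zeta_s)/|I|\qquad\text{for }I=(s,t].
\]

Given $J=(a,b]$, let $I$ be its largest subinterval containing $i$ on which $x\ge x_i$. Then $\zeta_s=\lambda_s$ if $s>a$, and $\zeta_t=-\lambda_t$ if $t<b$. In all cases $\zeta_t-\zeta_s\le-\alpha_{I,J}\lambda_s-\beta_{I,J}\lambda_t$. Since $x_i\le\bar x_I$, the minmax is at least $x_i$.

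Conversely, let $J=(a,b]$ be the largest interval containing $i$ on which $x\le x_i$. Then $\zeta_a=-\lambda_a$ if $a>0$, and $\zeta_b=\lambda_b$ if $b<n$. So every $I\subseteq J$ has $\zeta_t-\zeta_s\ge-\alpha_{I,J}\lambda_s-\beta_{I,J}\lambda_t$ and $\bar x_I\le x_i$. Hence the minmax is at most $x_i$. Replacing $v$ by $-v$ gives the maxmin.

To bound $\lambda_k$, put $U_k=Q(T_k-k\bar y_{[n]})$ and $P_k=Q(S_k-k\bar y_{[n]})$. Both vanish at $k=0,n$. We claim that each $U_k$ lies in the convex hull of $P_0,\dots,P_n$. If not, some $w$ satisfies $\max_k\ip w{U_k}>\max_k\ip w{P_k}$. The first maximizer $k$ of $\ip w{U_k}$ has $0<k<n$ and $\ip w{Q\Delta_k}<0$. This is impossible, because $Q\Delta_k$ is a nonnegative multiple of $Qz_k=U_k-P_k$. The hull has diameter $\omega$, so $\|Qz_k\|\le\omega$. This proves part (a).

\subsection{Convexity of the distance to a line}

\begin{lemma}\label{lem:convex}
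Let $j\mapsto\ell_j\in\HH$ be affine and put $g_j=\|T_j-\ell_j\|$. If $0<k<n$ and $\|S_k-\ell_k\|\le\eta\lambda$ with $\eta\le1$, then
\[
g_{k+1}-2g_k+g_{k-1}\ge\sqrt{1-\eta^2}\,\|\Delta_k\|.
\]
\end{lemma}

\begin{proof}
With $w=T_k-\ell_k$ we have $g_{k+1}+g_{k-1}\ge\|2w+\Delta_k\|$, which settles the case $\Delta_k=0$. Otherwise $\|z_k\|=\lambda$, and $\|w-z_k\|\le\eta\lambda$ gives
\[
2\ip w{z_k}\ge\|w\|^2+(1-\eta^2)\lambda^2\ge2\sqrt{1-\eta^2}\,\lambda\|w\|.
\]
By \eqref{eq:kkt}, $\ip w{\Delta_k}\ge\sqrt{1-\eta^2}\,\|w\|\|\Delta_k\|$. Expanding the square yields $\|2w+\Delta_k\|\ge2\|w\|+\sqrt{1-\eta^2}\,\|\Delta_k\|$.
\end{proof}

\subsection{The inequality}

We prove a stronger statement, which is also needed for Theorem~\ref{thm:risk}. Put $\mu=\lambda/8$.

\begin{proposition}\label{prop:core}
Fix $J=(a,b]\ni i$, $c\in\HH$ and $\rho>0$, and write $Y_I=\sum_{k\in I}(y_k-c)$. Assume the following, where $I$ ranges over the subintervals of $J$ containing $i$.
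\begin{enumerate}
\item[(i)] $\|Y_I\|\le\rho|I|+2\mu$ for every $I$.
\item[(ii)] Either $\rho|J|\ge\mu$, or $J=[n]$ and $\|Y_J\|\le\rho n$.
\item[(iii)] Every anchored $I$ with $\rho|I|\le2\mu$ satisfies $\|Y_I\|^2\le2\mu\rho|I|$ and $|\ip{z_k}{Y_I}|\le\lambda\rho|I|$ for $k\in\{i-1,i\}$.
\end{enumerate}
Then $\|\hth_i-c\|\le200\rho$.
\end{proposition}

\begin{proof}
By translation we may take $c=0$. Let $h=\lfloor\mu/\rho\rfloor$. If $h=0$, then (i) gives $\|\hth_i\|\le\|y_i\|+2\lambda\le\rho+18\mu\le19\rho$. So assume $h\ge1$, whence $\mu/2\le\rho h\le\mu$.

\smallskip\noindent\emph{Step 1: a window on which the tube is nearly straight.} Put
\[
a'=\max(a,i-h),\quad b'=\min(b,i-1+h),\quad m'=i-a',\quad m=b'-i+1.
\]
Then $1\le m,m'\le h$. Reversing time preserves the hypotheses and exchanges $m$ with $m'$, so we may assume $m\ge m'$.

For $a'\le s<i\le t\le b'$, (i) gives $\|S_i-S_s\|\le3\mu$, $\|S_t-S_{i-1}\|\le3\mu$ and $\|S_t-S_s\|\le4\mu$. Therefore
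\begin{equation}\label{eq:diam}
\|S_k-S_l\|\le3\lambda/4\quad\text{and}\quad\|T_k-T_l\|\le3\lambda\qquad(a'\le k,l\le b').
\end{equation}

Suppose that $\rho m<\mu/2$. Then $m,m'<h$, so $a'=a$, $b'=b$ and $\rho|J|<2\rho m<\mu$. By (ii), $J=[n]$ and $\|\bar y_{[n]}\|\le\rho$. The line $\ell_k=k\bar y_{[n]}$ joins $S_0$ to $S_n$, and by \eqref{eq:diam} it lies in the tube. By Lemma~\ref{lem:convex}, $\|T_k-\ell_k\|$ is convex. It vanishes at $0$ and $n$, so $\hth_i=\bar y_{[n]}$ and we are done. From now on $\rho m\ge\mu/2$, that is,
\begin{equation}\label{eq:m}
\lambda/h\le\lambda/m\le16\rho.
\end{equation}

\smallskip\noindent\emph{Step 2: comparison with a constant.} Let $g_k=\|T_k-S_{a'}\|$. By \eqref{eq:diam} and Lemma~\ref{lem:convex} with $\eta=3/4$,
\[
g_{k+1}-2g_k+g_{k-1}\ge\|\Delta_k\|/2\qquad(a'<k<b').
\]
Every sequence $x$ satisfies
\[
x_{b'}-x_{i-1}-m(x_i-x_{i-1})=\sum_{k=i}^{b'-1}(b'-k)(x_{k+1}-2x_k+x_{k-1}).
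\]
Applying this to $T$ and then to $g$, we get
\[
m\|\hth_i\|\le3\lambda+\sum_{k=i}^{b'-1}(b'-k)\|\Delta_k\|\le9\lambda+2m(g_{i-1}-g_i).
\]
By \eqref{eq:m} and the convexity of $g$,
\[
\|\hth_i\|\le144\rho+2(g_{a'}-g_i)/m'.
\]
Note that $g_{a'}=\|z_{a'}\|\le\lambda$. The last term is thus at most $32\rho$ if $m'=h$, at most $0$ if $a'=0$, and at most $6\rho$ if $g_i\ge\lambda-3\rho m'$. Also, if $m=1$, then $\|\hth_i\|\le3\lambda\le48\rho$ directly. It remains to treat the case
\[
a'=a>0,\qquad m\ge2,\qquad g_i<\lambda-3\rho(i-a).
\]

\smallskip\noindent\emph{Step 3: comparison with a line through $T_i$.} For $i\le k\le b'$, the interval $(a,k]$ is anchored and $\rho(k-a)\le2\mu$, so (iii) applies to $Y_{(a,k]}=S_k-S_a$. Put $w=T_i-S_a=z_i+Y_{(a,i]}$, so that $\|w\|=g_i$. By (iii) and the Cauchy--Schwarz inequality,
\[
\|Y_{(a,k]}\|^2\le\tfrac14\lambda\rho(k-a),\qquad|\ip w{Y_{(a,k]}}|\le\tfrac54\lambda\rho(k-a).
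\]
Define $\ell_k=S_a+\tau_kw$, where $\tau_k=1-3\rho(k-i)/\lambda\in[5/8,1]$. Let $x=3\rho(k-a)/\lambda\in(0,3/4]$. The bound on $g_i$ and the inequality $1-u\le e^{-u}$ give $\tau_kg_i<\lambda e^{-x}$. Hence
\[
\|\ell_k-S_k\|^2=\|\tau_kw-Y_{(a,k]}\|^2\le\tau_k^2g_i^2+3\lambda\rho(k-a)<\lambda^2(e^{-2x}+x)\le\lambda^2.
\]
The last inequality holds at $x=0$ and $x=3/4$, and therefore in between by convexity.

Since $\ell_i=T_i$, the case $k=i$ says that $\|z_i\|<\lambda$. Thus $\hth_i=\hth_{i+1}$. By Lemma~\ref{lem:convex}, $\|T_k-\ell_k\|$ is convex on $i\le k\le b'$, and it vanishes at $i$. The increments of $\ell$ have norm at most $3\rho$. Consequently
\[
\|\hth_i\|\le\|T_{i+1}-\ell_{i+1}\|+3\rho\le\frac{\|T_{b'}-\ell_{b'}\|}{m-1}+3\rho\le\frac{3\lambda}{m-1}+6\rho\le102\rho.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix $J$. The inner maximum in \eqref{eq:main} is nonnegative, because $C_{J,J}\le0$. Let $\rho$ be any larger number. Then $\|Y_I\|\le\rho|I|+2\mu C_{I,J}$ for every $I$, which gives (i). Taking $I=J$ gives (ii), since $C_{J,J}\le-1/2$ unless $J=[n]$. An anchored $I$ has $C_{I,J}\le0$, so $\|Y_I\|\le\rho|I|$, which gives (iii). Apply Proposition~\ref{prop:core} and let $\rho$ decrease to the inner maximum.
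\end{proof}

\section{Proof of Proposition~\ref{prop:no}}

(a) Let $s\in(0,1)$ solve $24s^3+169s^2=144$, and choose acute angles with $\sin\varphi=s/3$ and $\sin\chi=s/4$. The cubic can be written as
\[
(1-s^2/9)(1-s^2/16)=(s+s^2/12)^2,
\]
so $\cos(\varphi+\chi)=s$. Put $z_0=z_3=0$, $z_1=(\cos\varphi,\sin\varphi)$ and $z_2=(\sin\chi,\cos\chi)$, so that $\det(z_1,z_2)=s$. The candidate fit $y_k+z_k-z_{k-1}$ has increments
\[
\Delta_1=(3,0)+z_2-2z_1,\qquad\Delta_2=(0,4)+z_1-2z_2.
\]
We find $\det(\Delta_1,z_1)=s-s=0$ and $\det(\Delta_2,z_2)=-s+s=0$. Also $\ip{\Delta_1}{z_1}\ge3\cos\varphi-2>0$ and $\ip{\Delta_2}{z_2}\ge4\cos\chi-2>0$. Thus \eqref{eq:kkt} holds, and the second coordinate of $\hth_1$ is $s/3$.

The number $12/s$ is a root of $X^3-169X-288$. This monic polynomial changes sign on $(-13,-12)$, $(-2,-1)$ and $(13,14)$. It therefore has no integer root and is irreducible over $\mathbb Q$. On the other hand, every number produced from rationals by the listed operations has degree a power of two.

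\smallskip
(b) Take $\lambda=1$, $c=0$ and $n=i+2$. Choose the data so that $S_i=2e_1$, $S_{i+1}=2e_2$ and all other $S_k$ vanish. The choice $J=[n]$ shows that the modified minmax is at most $1/i$. If some constant worked, we would have $\hth_i\to0$ as $i\to\infty$.

Since $\|T_{i-1}\|\le1$ and $\|T_i-2e_1\|\le1$, this forces $T_i\to e_1$ and $z_i\to-e_1$. Now $\Delta_i$ is a bounded multiple of $z_i$, so the second coordinate of $T_{i+1}=T_i+\hth_i+\Delta_i$ tends to zero. This contradicts $\|T_{i+1}-2e_2\|\le1$. \qed

\section{Proof of Theorem~\ref{thm:risk}}\label{app:risk}

\subsection{The direction of the residual}

For $0\le s<k<t\le n$ define the CUSUM vector
\[
W_{s,k,t}=\frac{(k-s)(S_t-S_k)-(t-k)(S_k-S_s)}{t-s}.
\]
It is linear in the data and does not depend on $\lambda$.

\begin{lemma}\label{lem:cusum}
For all $e\in\HH$, $A\ge0$ and $0<k<n$,
\[
\ip e{z_k}\le3A\lambda+\max_{s<k<t}\big(\ip e{W_{s,k,t}}-A\|W_{s,k,t}\|\big)_+.
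\]
\end{lemma}

\begin{proof}
We may assume $\ip e{z_k}>A\lambda$. Let $s<k$ and $t>k$ be the nearest indices at which $\ip ez\le A\lambda$. They exist because $z_0=z_n=0$. By \eqref{eq:kkt}, $\ip e{\Delta_j}\ge A\|\Delta_j\|$ for $s<j<t$.

For a sequence $x$ put
\[
\Lambda x=\frac{(t-k)x_s+(k-s)x_t}{t-s}-x_k=\sum_{s<j<t}\frac{(j\wedge k-s)(t-j\vee k)}{t-s}\,(x_{j+1}-2x_j+x_{j-1}).
\]
The weights in the sum are nonnegative, so $\ip e{\Lambda T}\ge A\|\Lambda T\|$. The first expression gives $\|\Lambda z\|\le2\lambda$ and $\ip e{\Lambda z}\le A\lambda-\ip e{z_k}$. Since $W_{s,k,t}=\Lambda S=\Lambda T-\Lambda z$, we conclude that
\[
\ip e{W_{s,k,t}}\ge A\big(\|W_{s,k,t}\|-2\lambda\big)-A\lambda+\ip e{z_k}.\qedhere
\]
\end{proof}

\subsection{The effective noise}

Write $G_I=\sum_{k\in I}\epsilon_k$ and $M^2=\sigma^2(2d+20L)$.

\begin{lemma}\label{lem:noise}
With probability at least $1-\delta$, for all intervals $I\subseteq[n]$, all $0\le k\le n$ and all $\lambda>0$,
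\[
\|G_I\|\le M\sqrt{|I|},\qquad|\ip{z_k}{G_I}|\le3\lambda\sigma\sqrt{10L|I|}+2M^2|I|.
\]
\end{lemma}

\begin{proof}
The first bound is standard; compare \cite{HKZ}. The vector $X=G_I/\sqrt{|I|}$ satisfies \eqref{eq:sg}. Let $P$ project onto finitely many vectors of an eigenbasis of $\Sigma$, with eigenvalues $\sigma_j^2$. Let $g$ be an independent standard Gaussian vector in the range of $P$. Then
\[
\E e^{\|PX\|^2/(4\sigma^2)}=\E e^{\ip gX/(\sqrt2\sigma)}\le\prod_j\Big(1-\frac{\sigma_j^2}{2\sigma^2}\Big)^{-1/2}\le e^{d/2}.
\]
Monotone convergence and Markov's inequality give $\mathbb P(\|X\|>M)\le e^{-5L}$.

Next fix $I$ and $s<k<t$. Write $W_{s,k,t}=W'+W''$, where $W''$ collects the terms containing the errors $\epsilon_j$ with $j\in I$. Then $W'$ is independent of $G_I$. Put $A_I=\sigma\sqrt{10L|I|}$. Conditioning on $W'$ and using \eqref{eq:sg}, we have $|\ip{G_I}{W'}|\le A_I\|W'\|$ except with probability $2e^{-5L}$. A union bound shows that all these events, for all $I,s,k,t$, hold together with probability at least $1-3n^5e^{-5L}\ge1-\delta$.

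On this event $\|W''\|\le M\sqrt{|I|}$, because $W''$ is a convex combination of $G_{I\cap(k,t]}$ and $-G_{I\cap(s,k]}$. Since $A_I\le M\sqrt{|I|}$, it follows that
\[
|\ip{G_I}{W_{s,k,t}}|-A_I\|W_{s,k,t}\|\le(A_I+\|G_I\|)\|W''\|\le2M^2|I|.
\]
The event does not depend on $\lambda$. Apply Lemma~\ref{lem:cusum} with $e=\pm G_I$ and $A=A_I$; the cases $k=0,n$ are trivial.
\end{proof}

\subsection{Conclusion}

Work on the event of Lemma~\ref{lem:noise}, and fix $i$, $\lambda$ and $J$. Put $B=\Bias(i,J)$, $c=\theta_i^*$ and
\[
\rho=2B+3\sigma\sqrt{\frac{10L}{D(i,J)}}+\frac{16M^2}\lambda+\frac\lambda{|J|}.
\]
We check the hypotheses of Proposition~\ref{prop:core}. We have $\|Y_I\|\le B|I|+M\sqrt{|I|}$ and $M\sqrt{|I|}\le\lambda/4+M^2|I|/\lambda$, which gives (i). Condition (ii) is clear.

Let $I$ be anchored with $\rho|I|\le2\mu$. Then
\[
\|Y_I\|^2\le2B^2|I|^2+2M^2|I|\le\tfrac12\rho^2|I|^2+\mu\rho|I|\le2\mu\rho|I|.
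\]
Since $|I|\ge D(i,J)$, we also have
\[
|\ip{z_k}{Y_I}|\le\lambda|I|\Big(B+3\sigma\sqrt{\frac{10L}{D(i,J)}}+\frac{2M^2}\lambda\Big)\le\lambda\rho|I|.
\]
This is (iii). Hence $\|\hth_i-\theta_i^*\|\le200\rho$. \qed

\section{Proof of Theorem~\ref{thm:had}}

We use the following facts about Hadamard spaces \cite[Sections 1 and 2]{S}.
\begin{itemize}
\item The distance is jointly convex, and $\frac12\dX^2(y,\cdot)$ is $1$-strongly convex, along geodesics. The product $\X^n$ is a Hadamard space.
\item A continuous $\tau$-strongly convex function $F$ on a closed convex set has a unique minimizer $x^*$, and $F(x)\ge F(x^*)+\frac\tau2\dX^2(x,x^*)$ on that set.
\item The quadruple inequality holds:
\[
|\dX^2(y,u)-\dX^2(y,w)-\dX^2(y',u)+\dX^2(y',w)|\le2\dX(y,y')\,\dX(u,w).
\]
\end{itemize}
We also use that real martingale differences satisfy $\|\sum_kX_k\|_{L^p}\le C_p(\sum_k\|X_k\|_{L^p}^2)^{1/2}$ for $p\ge2$, by the inequalities of Burkholder and Minkowski.

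\subsection{Setup}

Put $f_k=\frac12\dX^2(y_k,\cdot)$ and $\xi_k=\dX(y_k,\theta_k^*)$. Let $\tilde\nu=K_p\nu\delta^{-1/p}$, where $K_p\ge1$ is a sufficiently large constant. Let $h_0$ attain the minimum in the theorem, and set
\[
\rho=B(i,h_0)+\frac\lambda{h_0}+\frac{\tilde\nu^2}\lambda,\qquad\kappa=10^{-4},\qquad h=\lfloor\kappa\lambda/\rho\rfloor\le\kappa h_0.
\]
We show that $\dX(\hth_i,\theta_i^*)\le288\rho/\kappa$ with probability at least $1-\delta$.

The objective is $1$-strongly convex on $\X^n$. Replacing $\hth_i$ by $y_i$ therefore shows that $\dX(\hth_i,y_i)\le2\lambda$. If $h=0$, then $\lambda<\rho/\kappa$. Markov's inequality gives $\xi_i\le\tilde\nu\le\sqrt{\lambda\rho}$ with probability at least $1-\delta$, and the claim follows.

Assume $h\ge1$ and write $N=N_h$. Define a reference path $u$ on $N$ as follows. Take $u=\theta^*$ if the minimum defining $B(i,h_0)$ is attained by the total variation, and $u\equiv\theta_i^*$ otherwise. Strong convexity of $\E f_k$ gives $\dX(\theta_k^*,\theta_i^*)\le b_k$. So in both cases, for $k\in N$,
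\begin{equation}\label{eq:u}
u_i=\theta_i^*,\quad\TV_N(u)\le\rho,\quad\dX(\theta_k^*,\theta_i^*)\le\rho,\quad\E f_k(u_k)\le\min_x\E f_k(x)+\rho^2/2.
\end{equation}
Let $\mathcal B$ be the closed ball of radius $2\rho$ about $\theta_i^*$. On $\mathcal B$ the function $f_k$ is Lipschitz with constant $\Gamma_k=\xi_k+3\rho$.

\subsection{A maximal inequality for paths}

\begin{lemma}\label{lem:path}
With probability at least $1-\delta$, every $x\in\mathcal B^N$ satisfies
\[
\sum_{k\in N}[f_k(u_k)-f_k(x_k)]\le\frac\lambda8\big(\TV_N(x)+\rho\big).
\]
\end{lemma}

\begin{proof}
Let $\tau=\lambda/(32\rho)$. Starting from $w_{\min N-1}=\theta_i^*$, let $w_k$ minimize $f_k+\frac\tau2\dX^2(\cdot,w_{k-1})$ over $\mathcal B$. By strong convexity,
\[
f_k(w_k)+\tfrac\tau2\dX^2(w_k,w_{k-1})+\tfrac\tau2\dX^2(x_k,w_k)\le f_k(x_k)+\tfrac\tau2\dX^2(x_k,w_{k-1}).
\]
By the Lipschitz bound, the first two terms add up to at least $f_k(w_{k-1})-\Gamma_k^2/(2\tau)$. Sum over $k$ and use $\dX^2(x_{k+1},w_k)-\dX^2(x_k,w_k)\le8\rho\,\dX(x_k,x_{k+1})$. This gives
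\begin{equation}\label{eq:regret}
\sum_N[f_k(w_{k-1})-f_k(x_k)]\le\frac{16\rho}\lambda\sum_N\Gamma_k^2+\frac{\lambda\rho}{16}+\frac\lambda8\TV_N(x).
\end{equation}

Let $Z_k=f_k(u_k)-f_k(w_{k-1})$. The point $w_{k-1}$ depends only on earlier observations. By \eqref{eq:u}, the conditional mean of $Z_k$ given those observations is at most $\rho^2/2$. By the quadruple inequality with $y'=\theta_k^*$, $Z_k$ is within $4\rho\xi_k$ of a function of those observations. Its martingale difference therefore has $L^p$ norm at most $8\rho\nu$. Also $|N|\le2h$, so $\|\sum_N\xi_k^2\|_{L^{p/2}}\le2h\nu^2$.

If $K_p$ is large enough, the martingale bound and Markov's inequality now give, with probability at least $1-\delta$,
\[
\sum_NZ_k\le h\rho^2+\rho\tilde\nu\sqrt h,\qquad\sum_N\xi_k^2\le h\tilde\nu^2.
\]
Our choices ensure that $h\rho\le\kappa\lambda$ and $h\tilde\nu^2\le\kappa\lambda^2$. On this event, then,
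\[
\sum_NZ_k\le(\kappa+\sqrt\kappa)\lambda\rho\le\frac{\lambda\rho}{32},\qquad\sum_N\Gamma_k^2\le(2\kappa+36\kappa^2)\lambda^2\le\frac{\lambda^2}{512}.
\]
Adding $\sum_NZ_k$ to \eqref{eq:regret} finishes the proof.
\end{proof}

\subsection{Localization}

Work on the event of Lemma~\ref{lem:path} and put $r_k=\dX(\hth_k,u_k)$. We may assume $r_i\ge15\rho$. Fix $1\le j\le h$, and let
\[
I=N_j,\qquad R=\max_{k\in I}r_k,\qquad V=\TV_I(\hth),\qquad q_j=\max\{r_k:k\in N_j\setminus N_{j-1}\}.
\]
Here $N_0=\emptyset$, and the last set is nonempty because $h\le n/2$.

For $k\in I$, let $x_k$ be the point a fraction $\rho/R$ of the way along the geodesic from $u_k$ to $\hth_k$. For $k\in N\setminus I$, let $x_k=u_k$. Then $x\in\mathcal B^N$. Joint convexity of the distance, with the triangle inequality at the ends of $I$, gives $\TV_N(x)\le(\rho/R)V+3\rho$. By convexity of $f_k$ and Lemma~\ref{lem:path},
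\[
\sum_I[f_k(u_k)-f_k(\hth_k)]\le\frac R\rho\sum_N[f_k(u_k)-f_k(x_k)]\le\frac{\lambda V}8+\frac{\lambda R}2.
\]

Compare $\hth$ with the sequence that equals $u$ on $I$ and $\hth$ elsewhere. Each edge leaving $I$ starts in $N_j\setminus N_{j-1}$, so its length grows by at most $q_j$. Strong convexity of the objective gives
\[
\frac12\sum_Ir_k^2+\lambda V\le\frac{\lambda V}8+\frac{\lambda R}2+\lambda\rho+2\lambda q_j.
\]
The triangle inequality gives $V\ge R-q_j-\rho$, and we have $R\ge r_i\ge15\rho$. Substituting these, we obtain $\frac12\sum_Ir_k^2+\frac14\lambda R\le3\lambda q_j$. Hence
\[
\mathcal E_j:=\lambda r_i+\sum_{k\in N_j}r_k^2\le12\lambda q_j\qquad(1\le j\le h).
\]
Put $\mathcal E_0=\lambda r_i$. Then
\[
\mathcal E_j-\mathcal E_{j-1}\ge q_j^2\ge\frac{\mathcal E_j\mathcal E_{j-1}}{144\lambda^2},\qquad\text{so}\qquad\frac1{\mathcal E_{j-1}}-\frac1{\mathcal E_j}\ge\frac1{144\lambda^2}.
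\]
Summing over $j$ gives $r_i\le144\lambda/h\le288\rho/\kappa$. Since $r_i=\dX(\hth_i,\theta_i^*)$, the theorem follows. \qed

\end{document}
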